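# Curvature and the Exact Minimax Risk for Directional Trend

Claude

*Autonomous unpublished manuscript*

A direction moves along an unknown curve on the sphere $S^q$ and is observed at $n$ equally spaced times, with Fisher-Langevin errors of fixed precision. The curve has integrated squared covariant acceleration at most $L$, the roughness measure that underlies spherical splines. This paper finds the exact asymptotic minimax risk under squared chordal loss. It equals Pinsker's bound multiplied by $\{[1+(q-1)h^*]/q\}^{4/5}$, where $h^*=1.1307\ldots$ is explicit. The least favorable curves have speed of order $n^{1/5}$. Monotone shrinkage in a rotating frame, selected by estimated risk, attains the bound without knowledge of $L$ or of the precision. We then treat any closed Riemannian manifold $M$, with errors from a curved exponential family whose Fisher information is a constant multiple of the metric. Here speeds are limited to a multiple of $n^{1/5}$, and the multiple tends to infinity after $n$. Pinsker's bound is multiplied by $c(M)^{4/5}$, where $c(M)\in[1,\infty]$ is determined by the spectra of Jacobi operators along geodesics. This invariant equals one under nonpositive sectional curvature and exceeds one when the total scalar curvature is positive.

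*AMS classification:* 62H11, 62G08, 62C20

*Keywords and phrases:* directional data, Pinsker bound, covariant acceleration, Jacobi operator, monotone shrinkage, risk estimation.

## 1. INTRODUCTION

A wandering pole traces a curve $\gamma:[0,1]\to S^q$ on the unit sphere in $R^p$, where $p=q+1$. We observe independent unit vectors $y_1,\dots,y_n$. The distribution of $y_i$ is Fisher-Langevin with mean direction $\mu_i=\gamma(i/n)$ and precision $\kappa>0$. How accurately can the trend $\{\mu_i\}$ be estimated?

On a sphere, the counterpart of a linear trend is uniform motion along a great circle. Departure from such motion is measured by the covariant acceleration $a=D_t\dot\gamma$, the part of $\ddot\gamma$ tangent to the sphere. The splines of Jupp and Kent (1987) and of Noakes, Heinzinger and Paden (1989) rest on this measure of roughness. It defines the class

$$\Gamma=\Big\{\gamma:\ \dot\gamma\text{ is absolutely continuous},\ \int_0^1|a|^2\le L\Big\}.\tag{1}$$

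The loss will be $n^{-1}\sum_i|\hat\mu_i-\mu_i|^2$. Let $\sigma^{-2}$ be the Fisher information in one observation for each tangential coordinate of $\mu_i$. Put

$$T=(nL/\sigma^2)^{1/5},\qquad m=n/T,\qquad \epsilon^2=\sigma^2/m=L^{1/5}(\sigma^2/n)^{4/5}.\tag{2}$$

Thus $m$ is the order of the number of observations in an optimal smoothing window. For curves in $R^q$ with Gaussian errors, the minimax risk is asymptotic to $P_q\epsilon^2$, where

$$P_q=5\,[2q/(15\pi)]^{4/5}\tag{3}$$

is Pinsker's constant (Pinsker (1980), Nussbaum (1985)).

Because estimation errors are small and the sphere is locally flat, one might expect the same answer for directions. That expectation is wrong. Theorem 3 shows that the minimax risk over $\Gamma$ is asymptotic to

$$P_q\Big[\frac{1+(q-1)h^*}{q}\Big]^{4/5}\epsilon^2,\qquad h^*=(3-2u^*)\sqrt{u^*},\quad u^*=2\sqrt3\cos(7\pi/18)-1.\tag{4}$$

The reason is that nearby great circles oscillate about one another. A moving trend can therefore carry transverse oscillations at little cost in acceleration. The effect enters the leading term of the risk when the trend covers an arc of order one in a smoothing window, that is, at speeds of order $T$. Theorem 3 also gives the exact risk at each initial speed $vT$. A single estimator attains all these bounds without knowing $L$, $\kappa$ or $v$.

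Theorem 1 identifies the corresponding factor on every closed Riemannian manifold. It assumes a known exponential family model with isotropic information, and it restricts speeds to at most $VT$, with $V\to\infty$ after $n\to\infty$. Theorem 2 relates the factor to the sign of the curvature. It also computes the factor for locally symmetric spaces, which include the sample spaces of axes, rotations and planar shapes. Sections 2 and 3 construct and analyze the spherical estimator. Section 4 treats general manifolds, and Section 5 completes the theory for the sphere.

Our starting point is Beran (2000). That paper applies monotone shrinkage (Beran and Dümbgen (1998)) to directional data in the eigenbasis of a difference penalty, and studies the risk for the unnormalized means as $\kappa\to\infty$. Beran (2014) justifies selection by estimated risk within families of symmetric linear smoothers. Kim, Dryden, Le and Severn (2021) extend the Jupp-Kent method to other manifolds. Petersen and Müller (2019) and Schötz (2022) obtain convergence rates, without sharp constants, for regression in metric spaces. Schötz's local geodesic fits have a speed limit of the same order as ours. Chang and Hu (2026) find curvature factors in local minimax risks for Fréchet means, which reflect how the mean responds to a change in the sampling distribution. The factor in (4) has another source, since it is present with the Fisher information held fixed. For real-valued trends, sharp adaptation goes back to Efromovich and Pinsker (1984), and sharp bounds for non-Gaussian data to Golubev and Nussbaum (1990) and Efromovich (1996).

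## 2. CONSTRUCTION OF ESTIMATORS

A prime denotes transpose and a dot denotes a time derivative. Sequences such as $y=(y_i)$ and $\mu=(\mu_i)$ are stacked into vectors in $R^{np}$. Throughout, $L$ and the error model are fixed, $n$ is large, and $C$ denotes constants that depend neither on $n$ nor on the trend.

The density of $y_i$ is proportional to $\exp(\kappa\mu_i'y_i)$. Its mean is $A\mu_i$, where $A=A(\kappa)$ is an increasing diffeomorphism of $(0,\infty)$ onto $(0,1)$. Each component of $y_i$ orthogonal to $\mu_i$ has variance $\nu=A/\kappa$. Hence $\sigma^2=(\kappa A)^{-1}=\nu/A^2$.

### 2.1. Candidate Estimator Classes

*Bases.* For $\ell\ge3$, let $E_\theta$ be the $(\ell-2)\times\ell$ matrix whose rows are the successive shifts of $(-1,\,2\cos\theta,\,-1,\,0,\dots,0)$. Write

$$E_\theta'E_\theta=U_\theta\,\mathrm{diag}\{s_{\theta,j}^2\}\,U_\theta',\qquad 0\le s_{\theta,1}\le\dots\le s_{\theta,\ell},\tag{5}$$

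with $U_\theta$ orthogonal. At $\theta=0$ this is the second-order basis of Beran (2000). Let $\alpha=1/\lceil\log n\rceil$. A *shrinkage vector* is a nonincreasing vector in $\{0,\alpha,2\alpha,\dots,1\}^\ell$.

*Rotating frames.* Let $G(\theta)$ rotate the first two coordinates of $R^p$ through the angle $\theta$. On a block $\{i_0,\dots,i_0+\ell-1\}$ of consecutive times, use the frames

$$Q_i=Q\,G((i-i_0)\theta).\tag{6}$$

Here $\theta$ is a multiple of $n^{-2}$ in $[0,2\pi]$. The matrix $Q$ belongs to a fixed $n^{-2}$-net of the orthogonal group, in operator norm, having at most $n^C$ elements. The first column $g_i$ of $Q_i$ moves uniformly along a great circle. The second column points along this track, and the other columns point across it.

*Smoothers.* A candidate $\omega$ specifies a partition of $\{1,\dots,n\}$ into $k$ blocks of length at least three. For each block it specifies $Q$, $\theta$ and two shrinkage vectors $f,\tilde f$. On each block, form the $\ell\times p$ matrix with rows $y_i'Q_i$ and proceed as follows:

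- replace its first column by zero;
- multiply its second column by $U_0\,\mathrm{diag}\{f\}\,U_0'$;
- multiply each other column by $U_\theta\,\mathrm{diag}\{\tilde f\}\,U_\theta'$.

Rotating each row back to the original coordinates yields a vector $Sy$. The matrix $S=S(\omega)$ is symmetric, $0\le S\le I$, and $(Sy)_i$ is orthogonal to $g_i$. For some constant $C_0$, at most $\exp(C_0k\log^2n)$ candidates have $k$ blocks.

### 2.2. Estimating Precision

Rapid motion inflates the differences between successive observations, so we estimate precision from the averages

$$\bar u_1=\frac1{n-3}\sum_{i\le n-3}y_i'y_{i+2},\qquad \bar u_2=\frac1{n-3}\sum_{i\le n-3}(y_i'y_{i+1})(y_{i+2}'y_{i+3}).$$

If $x^2+\bar u_1x-2\bar u_2$ has real roots and the larger lies in $(0,1)$, let $\hat A$ be the square root of the larger. Otherwise put $\hat A=1/2$. Define $\hat\kappa$ by $A(\hat\kappa)=\hat A$, and let $\hat\nu=\hat A/\hat\kappa$.

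### 2.3. Choice of Candidate and Normalization

Candidate $\omega$ estimates $A\mu$ by $\hat\eta(\omega)=\hat Ag+Sy$. Let $\hat\omega$ minimize the penalized risk estimate

$$\hat\rho(\omega)=|y-\hat\eta(\omega)|^2+2(1+3\alpha)\hat\nu\,\mathrm{tr}\,S+k\log^4n.\tag{7}$$

The trend estimator is

$$\hat\mu_i=\hat\eta_i(\hat\omega)/|\hat\eta_i(\hat\omega)|.\tag{8}$$

Criterion (7) is Mallows' $C_p$ with a complexity penalty of the kind studied by Birgé and Massart (2001). It is additive over blocks and, for a given frame, over the components of the shrinkage vectors. For fixed $p$, dynamic programming therefore minimizes it in polynomially many operations. The nets and the penalty are chosen to suit the asymptotic proofs and have not been tuned for small samples.

## 3. ESTIMATED RISKS

### 3.1. Trends in a Rotating Frame

The following approximation is uniform in the speed and holds in any unit of time.

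*Lemma 1.* Let $\gamma:[0,\ell]\to S^q$ have absolutely continuous velocity. Put $v=|\dot\gamma(0)|$ and $\Delta=\ell\int_0^\ell|a|$. There are an orthogonal matrix $Q$ and a function $z=(0,z_2,\dots,z_p)'$ such that, with $g(t)$ the first column of $QG(vt)$,

$$|\gamma-g|\le\Delta,\qquad |z|\le\Delta,\qquad |\gamma(t)-g(t)-QG(vt)z(t)|\le3\Delta^2,\tag{9}$$

$$\ddot z_2^{\,2}+\sum_{j\ge3}(\ddot z_j+v^2z_j)^2\le|a|^2.\tag{10}$$

*Proof.* Consider the angular momentum $\Omega=\dot\gamma\gamma'-\gamma\dot\gamma'$. Then $\dot\gamma=\Omega\gamma$. Since $\ddot\gamma=a-|\dot\gamma|^2\gamma$, we have $\dot\Omega=a\gamma'-\gamma a'$, which has operator norm $|a|$. Choose $Q$ so that $\gamma(0)$ is its first column and $\dot\gamma(0)$ is $v$ times its second. Then $e^{t\Omega(0)}=QG(vt)Q'$, and variation of constants gives

$$\gamma(t)-g(t)=\int_0^te^{(t-s)\Omega(0)}[\Omega(s)-\Omega(0)]\gamma(s)\,ds.$$

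Thus $|\gamma-g|\le\Delta$. Now replace $\gamma$ by $g$ on the right, defining

$$\tilde\Omega(t)=\int_0^t(ag'-ga'),\qquad J(t)=\int_0^te^{(t-s)\Omega(0)}\tilde\Omega(s)g(s)\,ds.$$

The operator norms of $\tilde\Omega$ and $\Omega-\Omega(0)-\tilde\Omega$ are at most $\int|a|$ and $2\Delta\int|a|$. Hence $|J|\le\Delta$ and $|\gamma-g-J|\le3\Delta^2$.

Put $z=[QG(vt)]'J$, so that $z(0)=0$ and $\dot z=[QG(vt)]'\tilde\Omega g$. Skew symmetry gives $z_1=0$. Let $\tilde g$ be the second column of $QG(vt)$ and $Q_{(j)}$ the $j$-th column of $Q$. Because $\tilde gg'-g\tilde g'$ is constant in time,

$$\dot z_2(t)=\int_0^ta'\tilde g,\qquad \dot z_j(t)=\int_0^ta(s)'Q_{(j)}\cos[v(t-s)]\,ds\quad(j\ge3).$$

Therefore $\ddot z_2=a'\tilde g$ and $\ddot z_j+v^2z_j=a'Q_{(j)}$. This proves (10). ∎

*Lemma 2.* Uniformly over $\Gamma$, with probability $1-O(n^{-2})$,

$$|\hat A-A|\le n^{-1/2}\log n,\qquad|\hat\nu/\nu-1|\le\alpha.\tag{11}$$

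*Proof.* By (9), the points $\mu_i,\dots,\mu_{i+3}$ lie within $O(n^{-3/2})$ of a uniform great circle motion with some angular step $\theta_i$. Let $\bar c$ be the average of the $\cos2\theta_i$. Up to errors $O(n^{-3/2})$, the means of $\bar u_1$ and $2\bar u_2$ are $A^2\bar c$ and $A^4(1+\bar c)$. At these values the quadratic factors as $(x-A^2)(x+A^2+A^2\bar c)$. Its larger root is $A^2$, and its roots are at least $A^2$ apart. So $\hat A$ and $\hat\nu$ are uniformly Lipschitz in $(\bar u_1,\bar u_2)$ near these values. One observation changes each average by $O(n^{-1})$. The bounded differences inequality now gives (11). ∎

### 3.2. An Oracle Inequality for Directional Loss

*Proposition 1.* For every $\gamma\in\Gamma$ and every candidate $\omega$,

$$\mathrm E|\hat\mu-\mu|^2\le(1+C\alpha)\big[|(I-S)(\mu-g)|^2+\sigma^2\mathrm{tr}\,S^2\big]+C\big(\alpha+\max_i|\mu_i-g_i|^2\big)\mathrm{tr}\,S+Ck\log^4n.\tag{12}$$

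*Proof.* Let $e=y-A\mu$. The log Laplace transform of the uniform distribution on $S^q$ is $\sum_l\log(1+|x|^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function of order $p/2-1$. As a function of $|x|^2$ it is concave, with slope $A/(2\kappa)$ at $\kappa^2$. Bounding it by its tangent line at the points $x=\kappa\mu_i+t_i$ gives

$$\mathrm E\exp(t'e)\le\exp(\nu|t|^2/2),\qquad t\in R^{np}.\tag{13}$$

This is the spherical form of an inequality of Kearns and Saul (1998). With rotational symmetry it implies

$$\nu(I-\mu_i\mu_i')\le\mathrm{Cov}(y_i)\le\nu I.\tag{14}$$

Hsu, Kakade and Zhang (2012) proved that, under (13) and for $0\le S\le I$,

$$P\big\{e'Se>\nu[\mathrm{tr}\,S+2(x\,\mathrm{tr}\,S^2)^{1/2}+2x]\big\}\le e^{-x}.$$

For each candidate put $x=(C_0+1)k\log^2n$ and $b=-A(I-S)(\mu-g)$. By a union bound, there is an event $\mathcal E$ of probability $1-O(n^{-2})$ on which (11) holds and, for all candidates,

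$$|e'b|\le(2\nu x)^{1/2}|b|,\qquad|e'g|\le(2\nu nx)^{1/2},\qquad e'Se\le(1+\alpha)\nu\,\mathrm{tr}\,S+3\nu x/\alpha.$$

Let $d=\hat A-A$ and $W(\omega)=|\hat\eta(\omega)-A\mu|^2=|b+Se+dg|^2$. Then

$$\hat\rho(\omega)-|e|^2=W-2e'b-2e'Se-2d\,e'g+2(1+3\alpha)\hat\nu\,\mathrm{tr}\,S+k\log^4n.\tag{15}$$

On $\mathcal E$, both $|dg|^2$ and $|d\,e'g|$ are at most $Cx$. Consequently $|b|^2\le3W+3e'Se+Cx$, and

$$2e'b\le\alpha|b|^2/3+6\nu x/\alpha\le\alpha W+\alpha\,e'Se+Cx/\alpha.$$

Now $x/\alpha\le Ck\log^3n$, and $2(1+3\alpha)(1-\alpha)\ge(2+\alpha)(1+\alpha)$ for $\alpha\le1/7$. Hence (15) is at least $(1-\alpha)W$ on $\mathcal E$, for every candidate. In the other direction, on $\mathcal E$ it is at most

$$Z(\omega)=(1+\alpha)|b+Se|^2-2e'b-2e'Se+2(1+5\alpha)\nu\,\mathrm{tr}\,S+2k\log^4n.$$

Thus $(1-\alpha)W(\hat\omega)\le Z(\omega)$ on $\mathcal E$.

By (14), $\mathrm E|b+Se|^2\le|b|^2+\nu\,\mathrm{tr}\,S^2$. The diagonal $p\times p$ block $S_{ii}$ annihilates $g_i$, so $\mu_i'S_{ii}\mu_i\le|\mu_i-g_i|^2\,\mathrm{tr}\,S_{ii}$. The lower bound in (14) then gives

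$$\mathrm E\,e'Se\ge\nu\big(1-\max_i|\mu_i-g_i|^2\big)\mathrm{tr}\,S.$$

It follows that $\mathrm EZ/A^2$ is bounded by an expression of the form on the right of (12).

It remains to normalize. Nonzero vectors $u,w$ satisfy $|u||w|\,\big|u/|u|-w/|w|\big|^2\le|u-w|^2$. Since $(Sy)_i$ is orthogonal to $g_i$, we have $|\hat\eta_i|\ge\hat A$. Therefore $|\hat\mu-\mu|^2\le W(\hat\omega)/(A\hat A)$. Finally $Z\ge-Cn$ and $|\hat\mu-\mu|^2\le4n$ always, so the complement of $\mathcal E$ contributes $O(n^{-1})$. ∎

## 4. ASYMPTOTICS ON A CLOSED MANIFOLD

Let $M$ be a smooth, compact, connected Riemannian manifold of dimension $q$, without boundary and isometrically embedded in a Euclidean space. The class $\Gamma$, the loss and the scales (2) are defined as before. The observations $y_i\in R^d$ are independent, with densities

$$p(y;x)=\exp\{\iota(x)'y-\Lambda(\iota(x))\}\quad\text{at }x=\mu_i.\tag{16}$$

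We assume that the dominating measure is not carried by a hyperplane, that its log Laplace transform $\Lambda$ is everywhere finite, and that $\iota:M\to R^d$ is a smooth embedding. We also assume that the Fisher information is $\sigma^{-2}$ times the metric.

Isotropic Gaussian errors in the ambient space give such a model on every $M$. Other examples are the Fisher-Langevin family on spheres, the Watson family for axes, and the isotropic matrix Fisher family on $SO(3)$.

For $\mathcal V\subset[0,\infty)$, define

$$\Gamma_n(\mathcal V)=\{\gamma\in\Gamma:|\dot\gamma(0)|/T\in\mathcal V\},\qquad R_n(\mathcal V)=\inf_{\tilde\mu}\sup_{\Gamma_n(\mathcal V)}n^{-1}\mathrm E|\tilde\mu-\mu|^2,\tag{17}$$

where the infimum is over all estimators with values in $M^n$. The speed of a curve in $\Gamma$ varies by at most $L^{1/2}=o(T)$.

In this section we stretch time to $[0,T]$. The observation times become $t_i=i/m$, the initial speed lies in $\mathcal V$, and the constraint in (1) becomes

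$$\|a\|^2\le\epsilon^2T,\tag{18}$$

where $\|\cdot\|$ is the $L^2$ norm.

### 4.1. A Spectral Invariant

The Jacobi operator along a geodesic $g$ of any constant speed, zero included, is

$$H_gJ=-D_t^2J-\mathcal R(J,\dot g)\dot g,$$

where $\mathcal R$ is the curvature tensor. In a parallel orthonormal frame it is $-d^2/dt^2-K(t)$. The matrix $K(t)$ is symmetric, with norm at most $K_0|\dot g|^2$ for a constant $K_0$ depending on $M$.

For an interval $I$, consider the quadratic form $\|H_gJ\|^2$ on $W^{2,2}$ fields over $I$, with no boundary conditions. Let $s_1^2\le s_2^2\le\cdots$ be its eigenvalues relative to $\|J\|^2$, with $s_j\ge0$. For $\tau>0$ put

$$\Phi(g,I,\tau)=\sum_j(1-\tau s_j)_+^2.\tag{19}$$

This function is convex and nonincreasing in $\tau$. The min-max principle gives three further properties, as in the usual bracketing of a density of states.

(i) Linear homogeneous conditions on the $4q$ endpoint values of $J$ and $D_tJ$ lower $\Phi$ by an amount between $0$ and $4q$. Under Dirichlet or periodic conditions, the $s_j$ are the absolute values of the eigenvalues of the self-adjoint operator $H_g$.

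(ii) If $I$ is cut in two, $\Phi$ is at most the sum of its values on the pieces, because cutting enlarges the domain of the form.

(iii) For $|\dot g|\le V$, the Dirichlet eigenvalues lie within $K_0V^2$ of those of $-d^2/dt^2$. Hence $\Phi\le C(1+|I|)$, with $C$ depending on $V$ and $\tau$.

By subadditivity, the limit

$$\varphi_V(\tau)=\lim_{N\to\infty}N^{-1}\sup_{|\dot g|\le V}\Phi(g,[0,N],\tau)\tag{20}$$

exists and equals the infimum over $N$. Put $\beta=\pi^{-1}\int_0^1(1-x^2)^2dx=8/(15\pi)$. Constant geodesics give $\varphi_0(\tau)=q\beta\tau^{-1/2}$. Define

$$c(M)=(q\beta)^{-1}\sup_V\varphi_V(1)\in[1,\infty].\tag{21}$$

Traversing a geodesic segment $\lambda$ times faster multiplies each $s_j$ by $\lambda^2$. Hence $\varphi_V(\tau)=\tau^{-1/2}\varphi_{V\sqrt\tau}(1)$, and

$$\sup_V\varphi_V(\tau)=q\beta\,c(M)\,\tau^{-1/2}.\tag{22}$$

Two local facts will be used repeatedly. First, suppose $|\dot g|\le V$ and $N\le|I|\le2N$. Then the number of $s_j$ below a given level is bounded, by (iii). The corresponding normalized eigenfields are bounded in $W^{2,2}$, and so in $C^1$.

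Second, if $\gamma=\exp_gJ$ with $|\dot g|\le V$ and $|J|+|D_tJ|\le\delta$ for small $\delta$, then pointwise

$$\big|\,|a|-|H_gJ|\,\big|\le C(\delta|H_gJ|+\delta^2).\tag{23}$$

To see this, write $\gamma(t)=\Psi(t,x(t))$, where $x$ represents $J$ in a parallel orthonormal frame. Then $a=\Psi_x[\ddot x+B(t,x,\dot x)]$, where $B$ is smooth and $\Psi_x$ is an isometry up to $O(|x|)$. The solutions of $\ddot x+B=0$ are geodesics. So $B$ vanishes at $(x,\dot x)=0$, and its linear part there is $K(t)x$ by the Jacobi equation. Taylor's theorem gives (23). The constant is uniform because the velocity and the frame range over a compact set.

### 4.2. Lower Bound

The proof places Pinsker's prior on Jacobi eigenfields. Its use of the van Trees inequality follows Belitser and Levit (1995).

*Proposition 2.* Let $g_n$ be geodesics on $[0,T]$ with bounded speeds $v_n$. Put $F_n(\tau)=\tau^2+T^{-1}\Phi(g_n,[0,T],\tau)$. Then

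$$\epsilon^{-2}R_n(\{v_n\})\ge\inf_{\tau>0}F_n(\tau)-o(1).$$

*Proof.* Fix $N\ge1$ and $\zeta\in(0,1)$. Constants may depend on both. Cut $[0,T]$ into intervals with lengths in $[N,2N]$. On each, take the orthonormal eigenfields of the form under the conditions $J=D_tJ=0$ at both ends, and extend them by zero. List all these fields as $e_j$, with values $s_j$. The smallest $s_j$ on each interval lies between two positive constants. The lower bound follows from Gronwall's inequality, and the upper bound from a fixed test field.

Put $w_j=[(\tau s_j)^{-1}-1]_+$, with $\tau$ chosen so that

$$\sum_js_j^2w_j=\sum_js_j(\tau^{-1}-s_j)_+=(1-\zeta)T.\tag{24}$$

There are at least $T/(2N)$ intervals, so (24) forces $\tau^{-1}\le C$. Retain only those $j$ with $w_j>0$. There are boundedly many on each interval, and their $w_j$ and the $C^1$ norms of their $e_j$ are bounded.

Let the $X_j$ be independent, with a smooth, compactly supported density having mean zero, variance one and Fisher information at most $1+\zeta$. Define

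$$\xi_j=w_j^{1/2}X_j,\qquad J=\epsilon\sum_j\xi_je_j,\qquad\gamma=\exp_{g_n}J.$$

The initial speed of $\gamma$ is $v_n$. By (23),

$$\|a\|\le(1+C\epsilon)\,\epsilon\Big(\sum_js_j^2\xi_j^2\Big)^{1/2}+C\epsilon^2T^{1/2}.$$

By (24) and Hoeffding's inequality, constraint (18) fails with probability at most $e^{-T/C}=o(\epsilon^2)$. The loss is bounded, so it suffices to bound the Bayes risk under this prior.

Let $u_j$ be the stacked vector $m^{-1/2}(e_j(t_i))_i$. The Gram matrix of the $u_j$ is block diagonal with blocks of bounded size. By Riemann approximation it is $I+o(1)$ in operator norm. Moreover $\partial\mu/\partial\xi_j=\sigma[u_j+O(\epsilon)]$ in Euclidean norm. Thus the Fisher information $\mathcal I_j$ for $\xi_j$ is $1+o(1)$, uniformly.

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes squared error for a smooth function $\psi(\xi_j)$ below by $(\mathrm E\,\partial\psi/\partial\xi_j)^2/(\mathrm E\,\mathcal I_j+\mathcal I_0)$, where $\mathcal I_0$ is the information in the prior. Apply it to $u_j'\mu$, conditionally on the other coordinates of $\xi$. For any estimator $\tilde\mu$,

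$$\mathrm E[u_j'(\tilde\mu-\mu)]^2\ge\frac{\sigma^2(1-o(1))}{1+(1+\zeta)/w_j}\ge\frac{\sigma^2(1-o(1))}{1+\zeta}(1-\tau s_j).$$

By (24) and properties (i) and (ii),

$$\sum_j(1-\tau s_j)_+=\sum_j(1-\tau s_j)_+^2+\tau^2(1-\zeta)T\ge T\big[(1-\zeta)F_n(\tau)-4q/N\big].$$

Sum the error bounds over $j$, use the Gram estimate, and divide by $n\epsilon^2=\sigma^2T$. Since $\inf F_n\le F_n(1)$ is bounded, we may then let $N\to\infty$ and $\zeta\to0$. ∎

### 4.3. Upper Bound

The estimator in this subsection uses $L$, the speed limit and the error model.

*Proposition 3.* For $0\le V<V_1$ and $\tau>0$,

$$\limsup_n\epsilon^{-2}R_n([0,V])\le\tau^2+\varphi_{V_1}(\tau).$$

The bound also holds when the loss uses geodesic distance.

*Proof.* Fix $N\ge1$ and cut $[0,T]$ as before. Put $\delta=\epsilon^{3/5}$, so that $\delta^2=o(\epsilon)$. We treat each interval $I$ separately.

*A pilot geodesic.* Take a unit interval in $[0,T]$ adjoining $I$. At fixed positions in its interior choose two times $r_1\ne r_2$, with $V_1|r_1-r_2|$ less than half the injectivity radius. Average the observations made within $\epsilon^{2/3}$ of $r_l$. Their number is of order $\epsilon^{-4/3}$, and their means differ from the mean at $\gamma(r_l)$ by $O(\epsilon^{2/3})$. By Bernstein's inequality, both averages are within $\delta$ of these targets outside an event of probability $o(\epsilon^2)$. That event contributes negligibly to the risk, and we work on its complement.

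The mean map $x\mapsto\nabla\Lambda(\iota(x))$ is an embedding of $M$. So the point $\hat x_l$ whose mean is nearest to the $l$-th average is within $C\delta$ of $\gamma(r_l)$. Let $g$ be the minimizing geodesic through $\hat x_1,\hat x_2$ at times $r_1,r_2$, extended over $I$.

By (18), $\|a\|=O(\epsilon^{3/4})$. Gronwall's inequality shows that, on $I$ and the adjoining interval, $\gamma$ is within $O(\epsilon^{3/4})$ in position and velocity of its tangent geodesic at $r_1$. Short geodesics depend smoothly on their endpoints. Hence $|\dot g|\le V_1$, and $\gamma=\exp_gJ$ on $I$ with $|J|+|D_tJ|\le C\delta$. By (23),

$$\|H_gJ\|_I\le(1+C\delta)\|a\|_I+C\delta^2.\tag{25}$$

*Shrinkage.* Condition on the pilot data, which are independent of the observations in $I$. For $t_i\in I$, let $z_i$ be $\sigma^2$ times the gradient of $\log p(y_i;x)$ at $x=g(t_i)$. Taylor expansion of the mean and covariance in (16) gives

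$$\mathrm Ez_i=J(t_i)+O(\delta^2),\qquad\mathrm{Cov}(z_i)=\sigma^2\,\mathrm{Id}+O(\delta).$$

Let $e_j$ be the orthonormal eigenfields belonging to (19), and define

$$\hat\xi_j=m^{-1}\sum_{t_i\in I}e_j(t_i)'z_i,\qquad\hat J=\sum_j(1-\tau s_j)_+\hat\xi_je_j.$$

Boundedly many terms are nonzero. In each of them, $\hat\xi_j$ has mean $\langle J,e_j\rangle+O(\delta^2)$ and variance $\epsilon^2(1+o(1))$. Also $\sum_j\min(1,\tau s_j)^2\langle J,e_j\rangle^2\le\tau^2\|H_gJ\|_I^2$. With (25), this gives

$$\mathrm E\|\hat J-J\|_I^2\le(1+o(1))\big[\tau^2\|a\|_I^2+\epsilon^2\Phi(g,I,\tau)\big]+o(\epsilon^2).\tag{26}$$

The expected squared $C^1$ norm of $\hat J-J$ is $O(\delta^2)$. Replacing the integral on the left by $m^{-1}\sum_{t_i\in I}$ therefore costs $O(\delta^2/m)=o(\epsilon^2)$.

Project $\hat J(t_i)$ onto the tangent ball of radius $\epsilon^{1/2}$, which contains $J(t_i)$. Then apply $\exp_{g(t_i)}$ to obtain the estimate of $\mu_i$. On this ball the exponential map has Lipschitz constant $1+o(1)$. Sum (26) over the intervals, divide by $\epsilon^2T$, and use (18). Letting $N\to\infty$ in (20) completes the proof. ∎

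### 4.4. The Minimax Constant

*Theorem 1.* Assume model (16) on a closed manifold $M$, with either chordal or geodesic distance in the loss. Then

$$\lim_{V\to\infty}\liminf_n\epsilon^{-2}R_n([0,V])=\lim_{V\to\infty}\limsup_n\epsilon^{-2}R_n([0,V])=P_q\,c(M)^{4/5}.\tag{27}$$

If instead $V\downarrow0$, both iterated limits equal $P_q$.

*Proof.* Suppose first that $c(M)<\infty$. The function $\psi(\tau)=\tau^2+q\beta c(M)\tau^{-1/2}$ is minimized at $\tau^*=[q\beta c(M)/4]^{2/5}$, where it equals $P_qc(M)^{4/5}$. Proposition 3 and (22) give the upper bound for every $V$.

For the lower bound, fix a small $\zeta>0$. Choose $V$ with $\tau^{*2}+\varphi_V(\tau^*)\ge\psi(\tau^*)-\zeta$. By (20) there are geodesics $g_n$ of speed at most $V$ such that, for large $n$,

$$F_n(\tau^*)\ge\psi(\tau^*)-2\zeta.$$

By (20), (22) and the vanishing derivative of $\psi$ at $\tau^*$, we also have, for large $n$,

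$$F_n(\tau^*\pm\zeta^{1/2})\le\psi(\tau^*\pm\zeta^{1/2})+\zeta\le\psi(\tau^*)+C\zeta.$$

Here $C$ depends on neither $V$ nor $\zeta$. Convexity of $F_n$ now implies

$$F_n(\tau)\ge\psi(\tau^*)-2\zeta-C\zeta^{1/2}|\tau-\tau^*|\quad\text{for all }\tau>0.$$

Since also $F_n(\tau)\ge\tau^2$, it follows that $\inf F_n\ge\psi(\tau^*)-C\zeta^{1/2}$. Proposition 2 yields (27).

Suppose next that $c(M)=\infty$. Given $\tau_0$, choose $V$ and $g_n$ so that $T^{-1}\Phi(g_n,[0,T],\tau_0)\ge\tau_0^2$. Monotonicity of $\Phi$ gives $F_n(\tau)\ge\tau_0^2$ for all $\tau$. Hence the limits in (27) are infinite.

Finally, constant geodesics in Proposition 2 give the lower bound $P_q$ for every $V$. By property (iii), $\varphi_{V_1}(\tau)\to\varphi_0(\tau)$ as $V_1\downarrow0$. Proposition 3 then proves the last assertion. ∎

### 4.5. Effect of Curvature

For real $u$, define

$$h(u)=\frac1{\pi\beta}\int_0^\infty(1-|x^2-u|)_+^2\,dx=(1+u)_+^{5/2}-5u_+^{3/2}-(u-1)_+^{5/2}.\tag{28}$$

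The second equality follows by integrating the identity

$$(1-|\lambda|)_+^2=(1-\lambda)_+^2-4(-\lambda)_+-(-1-\lambda)_+^2.\tag{29}$$

Note that $h(0)=1$, that $h\le1$ on the negative axis, and that $h(u)\to0$ as $u\to\infty$. On $[0,1]$ the derivative of $h$ has the sign of $(1+u)^3-9u$, whose only zero there is the number $u^*\approx.1848$ in (4). For $u\ge1$ the derivative is negative, by concavity of the square root. Thus $\max h=h(u^*)=h^*$.

*Theorem 2.* Let $M$ be a closed Riemannian manifold.

(a) If the sectional curvature is nonpositive, then $c(M)=1$.

(b) If the integral of the scalar curvature is positive, then $c(M)>1$.

(c) If $M$ is locally symmetric, let $k_1(u),\dots,k_q(u)$ be the eigenvalues of $\mathcal R(\cdot,u)u$ for a tangent vector $u$. Then

$$c(M)=\sup_u\,q^{-1}\sum_jh(k_j(u)).$$

In particular, $c(S^q)=[1+(q-1)h^*]/q$.

*Proof.* (a) Here $K(t)\le0$. The Dirichlet eigenvalues of $H_g$ are therefore at least those of $-d^2/dt^2$, which are positive. Thus $\varphi_V=\varphi_0$.

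(b) The Ricci curvature has a positive average $r$ over the unit tangent bundle, and the geodesic flow preserves Liouville measure. So for each $v$ and $N$ there is a geodesic of speed $v$ along which the average of $\mathrm{tr}\,K(t)$ over $[0,N]$ is at least $rv^2$. Take $K_0v^2\le1$ and impose periodic conditions in a parallel frame. The eigenvalues $\lambda_j$ of $H_g$ are then at least $-1$, so the last term in (29) vanishes.

Compute the trace of $(1-H_g)_+^2$ in the basis formed by complex exponentials times frame vectors. Apply Jensen's inequality to the spectral measure of each basis element, and then to the average over the frame. This gives

$$\sum_j(1-\lambda_j)_+^2\ge q\sum_{l=-\infty}^\infty\big[1+rv^2/q-(2\pi l/N)^2\big]_+^2.$$

By the min-max principle, $\sum_j(-\lambda_j)_+\le q\sum_l[K_0v^2-(2\pi l/N)^2]_+$. Divide by $N$ and pass to the limit:

$$\varphi_v(1)\ge q\beta(1+rv^2/q)^{5/2}-Cv^3.$$

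The right side exceeds $q\beta$ for small $v>0$.

(c) In a locally symmetric space, $K(t)$ is constant. The Dirichlet eigenvalues on $[0,N]$ are $(\pi l/N)^2-k_j(\dot g)$ for $l\ge1$. Riemann approximation gives, uniformly for bounded speeds,

$$N^{-1}\Phi(g,[0,N],\tau)\to\beta\tau^{-1/2}\sum_jh(\tau k_j(\dot g)).\tag{30}$$

On $S^q$, one $k_j$ is zero and the other $q-1$ equal $|\dot g|^2$. ∎

By the Gauss-Bonnet theorem, part (b) applies to every metric on the two-dimensional sphere. Multiplying the metric by a constant only relabels speeds and leaves $c(M)$ unchanged. The correction to Pinsker's bound therefore does not fade as the radius of a sphere grows.

## 5. ASYMPTOTICS ON THE SPHERE

On the sphere, the speed limit can be removed and the parameters need not be known. For $v\ge0$ define

$$P_q(v)=\min_{\tau>0}\big\{\tau^2+\beta\tau^{-1/2}[1+(q-1)h(\tau v^2)]\big\}.\tag{31}$$

*Theorem 3.* Assume the Fisher-Langevin model on $S^q$, with $q\ge1$, $\kappa>0$ and $L>0$ fixed. Let $\hat\mu$ be the estimator (8). Then, with no restriction on speed,

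$$\lim_n\epsilon^{-2}R_n([0,\infty))=\lim_n\epsilon^{-2}\sup_\Gamma n^{-1}\mathrm E|\hat\mu-\mu|^2=P_q\Big[\frac{1+(q-1)h^*}q\Big]^{4/5}.\tag{32}$$

Moreover, for each fixed $v\ge0$,

$$\lim_n\epsilon^{-2}R_n(\{v\})=\lim_n\epsilon^{-2}\sup_{\Gamma_n(\{v\})}n^{-1}\mathrm E|\hat\mu-\mu|^2=P_q(v).\tag{33}$$

*Proof.* The lower bound in (32) follows from Theorems 1 and 2(c). For (33), apply Proposition 2 to a great circle traversed at speed $v$. By (30), the convex functions $F_n$ converge pointwise to the function minimized in (31). That function tends to infinity at both ends of $(0,\infty)$, so the infima converge too.

For the upper bounds, fix $\tau>0$. Given $\gamma\in\Gamma$, we exhibit a candidate for use in Proposition 1. All remainder terms below are uniform over $\Gamma$.

*The candidate.* Stretch time to $[0,n]$, so that $\int|a|^2\le Ln^{-3}=\sigma^2Tm^{-4}$. Take blocks $B$ with lengths between $\ell_0=\lceil m\log^5n\rceil$ and $2\ell_0$. Then $k\log^4n=o(T)$. Apply Lemma 1 between the first and last times of each block. By the Cauchy-Schwarz inequality,

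$$\sum_B\Delta_B^2\le(2\ell_0)^3\sigma^2Tm^{-4}=O(n^{-1/2}).$$

Let $v_B$ be the speed at the start of block $B$. Round $v_B$, modulo $2\pi$, to a grid value $\theta_B$, and round the matrix $Q$ to the net. The frames move by $O(n^{-1})$. By (9),

$$\mu_i-g_i=Q_iz(i)+r_i,\qquad\sum_i|r_i|^2=o(1),\qquad\sum_i|z(i)|^2=O(n^{2/5}),\tag{34}$$

and $\max_i|\mu_i-g_i|=o(1)$. Define $f_j$ and $\tilde f_j$ by rounding $(1-\tau m^2s_{0,j})_+$ and $(1-\tau m^2s_{\theta_B,j})_+$ up to multiples of $\alpha$.

*Bias.* A function $z$ with absolutely continuous derivative satisfies, for every $v\ge0$,

$$z(i+1)-2z(i)\cos v+z(i-1)=\int_{-1}^1\frac{\sin[v(1-|s|)]}v\,(\ddot z+v^2z)(i+s)\,ds.$$

The kernel is $1-|s|$ when $v=0$, and is always bounded in absolute value by $1-|s|$. The integer translates of this triangular kernel sum to one. Let $z_{(j)}$ list the values of $z_j$ on block $B$. Jensen's inequality and (10) give

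$$|E_0z_{(2)}|^2+\sum_{j\ge3}|E_{v_B}z_{(j)}|^2\le\int_B|a|^2.$$

The matrices $E_{v_B}$ and $E_{\theta_B}$ differ by $O(n^{-2})$ in operator norm. Also $1-f_j\le\tau m^2s_{0,j}$ and $1-\tilde f_j\le\tau m^2s_{\theta_B,j}$. Together with (34), these facts yield

$$|(I-S)(\mu-g)|\le\tau\sigma T^{1/2}+O(m^2n^{-2}n^{1/5})+o(1)=\tau\sigma T^{1/2}+o(1).\tag{35}$$

*Variance.* Adding a first and a last row to $E_\theta$ produces a symmetric tridiagonal Toeplitz matrix. Its eigenvalues are $2\cos\theta-2\cos[\pi j/(\ell+1)]$ for $1\le j\le\ell$. Interlacing and comparison of a unimodal sum with its integral give

$$\sum_j(1-\tau m^2s_{\theta,j})_+^2\le3+\frac{\ell+1}\pi\int_0^\pi(1-2\tau m^2|\cos\vartheta-\cos\theta|)_+^2\,d\vartheta.$$

Put $w_\theta=2m\min\{|\sin(\theta/2)|,|\cos(\theta/2)|\}$. By symmetry, we may evaluate the integral for $0\le\theta\le\pi/2$. Substitute $x=2m\sin(\vartheta/2)$. The integrand becomes $(1-\tau|x^2-w_\theta^2|)_+^2$, and on its support $m\,d\vartheta=(1+o(1))\,dx/\cos(\theta/2)$. If $\theta\le m^{-1/2}$, then $\cos(\theta/2)\to1$. Otherwise $w_\theta\to\infty$ and $h(\tau w_\theta^2)\to0$. Hence, uniformly in $\theta$,

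$$\sum_j(1-\tau m^2s_{\theta,j})_+^2\le(\ell/m)\big[\beta\tau^{-1/2}h(\tau w_\theta^2)+o(1)\big].\tag{36}$$

The same bound at $\tau/2$ shows that only $O(T)$ shrinkage factors are nonzero in all. Thus $\mathrm{tr}\,S=O(T)$, and the rounding changes $\mathrm{tr}\,S^2$ by $O(\alpha T)$.

Insert (35) and (36) into (12), and divide by $n\epsilon^2=\sigma^2T$:

$$\epsilon^{-2}n^{-1}\mathrm E|\hat\mu-\mu|^2\le\tau^2+\beta\tau^{-1/2}\big[1+(q-1)\max_Bh(\tau w_{\theta_B}^2)\big]+o(1).$$

Bounding $h$ by $h^*$ and minimizing over $\tau$ proves (32). On $\Gamma_n(\{v\})$ we have $v_B=v/m+O(n^{-1})$, so $w_{\theta_B}\to v$ uniformly. This proves (33). ∎

*Dependence on speed.* At $v=0$, the constant $P_q(v)$ is Pinsker's. It reaches the value (32) at $v=(u^*/\tau^*)^{1/2}$, because the convex function in (31) is then stationary at $\tau^*$. As $v\to\infty$ it tends to $P_1$: a fast trend can be estimated as well as if its great circle were known. On $S^2$ the least favorable trend covers about $.70$ radians in $m$ observations. Its minimax risk is $5.2$ percent above Pinsker's bound, while the limiting risk for fast trends is $43$ percent below it.

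*Why the frame must move.* Let $Y$ be the $n\times p$ data matrix. Beran (2000) estimates the mean vectors by $U\,\mathrm{diag}\{f\}\,U'Y$, with $U$ a fixed orthogonal matrix and $f\in[0,1]^n$ nonincreasing. The normalized quadratic risk of this candidate is

$$n^{-1}\sum_j\big[(1-A^2)f_j^2+(1-f_j)^2|\xi_j|^2\big],$$

where $\xi_j$ is row $j$ of $U'\mathrm EY$. Consider the great circle motions with angular steps $2\pi l/n$, for $1\le l\le n$. Averaged over these trends, each $|\xi_j|^2$ equals $A^2$. So one of them has $\sum_{j\ge n/2}|\xi_j|^2\ge nA^2/2$.

For that trend, every such $f$ has risk at least $\min(A^2,1-A^2)/8$. The variance term gives this bound if $f_{\lceil n/2\rceil}\ge1/2$, and the bias term gives it otherwise. Thus no fixed basis is economical over $\Gamma$, even for trends with zero acceleration. The candidates of Section 2 let the estimated risk choose the frame and the basis along with the shrinkage.
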